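# NePE: Nonepisodic RL Without Regularity in the State

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider an agent that controls an unknown nonlinear system with Gaussian noise along one trajectory and competes with the best average cost in a policy class $\Pi$. Sukhija et al. (2024) prove regret $O(\Gamma_T\sqrt T)$ when the dynamics lie in a reproducing kernel Hilbert space (RKHS) with information gain $\Gamma_T$. We show that the dependence of the dynamics on the state need not be learnable at all. Our algorithm, *Nonepisodic Policy Elimination* (NePE), allows this dependence to be any bounded measurable function. Its regret is $\tilde O(\sqrt{\Gamma^u_T\,T\log|\Pi|})$, where $\Gamma^u_T$ is an information gain over the inputs alone. For finitely many inputs and for control-affine systems, $\Gamma_T^u$ is polylogarithmic in $T$. For Matérn dynamics, we determine the minimax regret, up to logarithms, as a function of both $T$ and the size of $\Pi$.

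## 1 Introduction

Regret bounds for nonlinear control without resets are usually obtained by learning the dynamics. NeoRL (Sukhija et al., 2024) fits a Gaussian process and plans optimistically. Its regret $O(\Gamma_T\sqrt T)$ therefore reflects the difficulty of regression on the joint state-input space, whose dimension is $D=d_x+d_u$. For a Matérn kernel of smoothness $\nu$, the bound is vacuous once $D\ge2\nu$, even if $\Pi$ has only a few parameters.

Comparing policies is easier than learning the dynamics. Under Gaussian noise, every stationary state distribution is a Gaussian mixture, however rough the dynamics are. We estimate these distributions directly. To obtain low regret, we must do so using data from nearly optimal policies, with few switches, and without knowing the state distributions that generated the data.

**Contributions**

1. We prove regret $\tilde O(\sqrt{\Gamma^u_TT\log|\Pi|})$ with no continuity, smoothness or kernel assumption in the state (Theorem 3.1).
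2. Under the assumptions of NeoRL, we obtain $\tilde O(\sqrt{\Gamma_T^u\min\{\log|\Pi|,\Gamma_T\}\,T})$ for every policy class, finite or not (Corollary 3.2).
3. We give matching upper and lower bounds for Matérn dynamics (Theorem 3.3). They are polynomially smaller than both $\Gamma_T\sqrt T$ and $\sqrt{\Gamma_TT}$.

The table omits logarithms and uses the compact-domain value of $\Gamma_T$ for NeoRL.

| Dynamics | Policy class | NeoRL | This paper |
|---|---|---|---|
| Any bounded function, $K$ inputs | finite | not covered | $\sqrt{KT\log\lvert\Pi\rvert}$ |
| Control-affine, any bounded coefficients | $P$ parameters | not covered | $\sqrt{PT}$ |
| Matérn-$\nu$ | $\log\lvert\Pi\rvert=\operatorname{polylog}T$ | $T^{\frac12+\frac D{2\nu+D}}$ | $T^{\frac12+\frac{d_u}{2(2\nu+D)}}$ |
| Matérn-$\nu$ | arbitrary | $T^{\frac12+\frac D{2\nu+D}}$ | $T^{\frac12+\frac D{2(2\nu+d_x+D)}}$ |

## 2 Problem Setting

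The system starts at $x_0$, is never reset, and evolves as
$$x_{t+1}=f^*(x_t,u_t)+w_t,\qquad x_t\in\mathbb R^{d_x},\quad u_t\in\mathcal U\subseteq\mathbb R^{d_u}.$$
The agent knows the cost $c$ and a class $\Pi$ of feedback policies, but not $f^*$. All maps are Borel measurable.

**Task** Let $A(\pi)$ be the long-run average cost of $\pi$. For $T\ge3$, we bound
$$R_T=\mathbb E\sum_{t=0}^{T-1}c(x_t,u_t)-T\inf_{\pi\in\Pi}A(\pi).$$

### 2.1 Assumptions

**Assumption 2.1 (Noise).** The $w_t$ are i.i.d. centered isotropic Gaussians with known variance. We rescale the state so that $w_t\sim\mathcal N(0,I)$.

**Assumption 2.2 (Growth).** For known positive constants $F,C_c,q$, we have $\|f^*\|\le F$ and $0\le c(x,\pi(x))\le C_c(1+\|x\|)^q$ for all $x$ and $\pi\in\Pi$.

The last assumption does not relate the dynamics at different states. Put $g(x)=e^{-2\|x\|^2/5}$.

**Assumption 2.3 (Regularity in the input).** There are known kernels $\kappa_x$ on $\mathcal U$, jointly Borel and with $\kappa_x(u,u)\le1$, and a function $b$ with $\int b^2g\le B^2$ for a known $B$, such that the following holds. For almost every $x$ and every $\chi:\mathbb R^{d_x}\to[-1,1]$,
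$$\big\|u\mapsto\mathbb E\chi(f^*(x,u)+w)\big\|_{\kappa_x}\le b(x).$$

Define the *input information gain*
$$\Gamma_n^u=\max\Big\{1,\ \sup_x\sup_{u_1,\dots,u_n}\log\det\big(I+[\kappa_x(u_i,u_j)]_{i,j}\big)\Big\}.$$
It is nondecreasing, at most $n$, and satisfies $\Gamma^u_{2n}\le2\Gamma^u_n$.

**Lemma 2.4 (Examples).** Assumption 2.3 holds in the following cases.

* (a) $\mathcal U$ is finite and $f^*$ is arbitrary. Then $\Gamma_n^u=O(|\mathcal U|\log n)$.
* (b) $\sum_j\|f_j^*(x,\cdot)\|_{k_x}^2\le B_0^2$ for all $x$, where $k_x(u,u)\le k_{\max}$. Then one can take $\kappa_x=\exp(B_0^2(k_x-k_{\max}))$.
* (c) $\mathcal U$ is bounded, and either $f^*(x,u)=a(x)+G(x)u$ with $a,G$ bounded, or (b) holds with a fixed RBF kernel. Then $\Gamma_n^u=O(\log^{d_u+1}n)$.
* (d) $\mathcal U$ is bounded and $f^*$ lies in a ball of the Matérn-$\nu$ RKHS on $\mathbb R^D$. Then $\Gamma^u_n=\tilde O(n^{d_u/(2\nu+D)})$.

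The assumptions of Sukhija et al. (2024) imply ours. Their bounded kernel $k$ and RKHS norm bound give a bounded $f^*$, and give (b) with $k_x=k((x,\cdot),(x,\cdot))$. Their Lyapunov functions share a modulus of continuity and so grow at most linearly. Their cost bound, taken uniformly over $\Pi$ as in their proof, then gives $q=1$.

Write $L=\log T$. The letter $C$ denotes constants depending only on $d_x,F,C_c,q,B$, and on the kernel and $\mathcal U$ when a particular kernel is discussed. The notation $\tilde O$ also hides powers of $L$.

Let $\varphi$ be the standard Gaussian density on $\mathbb R^{d_x}$, and let $\mathcal P$ be the set of mixtures of $\varphi(\cdot-m)$ over $\|m\|\le F$. Set
$$\Lambda(x)=e^{F\|x\|+F^2/2},\qquad \mathcal B_N=\{x:\|x\|^2\le\tfrac43\log N\}.$$
Direct calculation gives, for $\mu\in\mathcal P$ and $N\ge1$,
$$\varphi/\Lambda\le\mu\le\Lambda\varphi,\qquad \int_{\mathcal B_N^c}g\le CN^{-1/2},\qquad \max\{\Lambda^2,\Lambda/\varphi\}\le CN\ \text{ on }\mathcal B_N.\tag{1}$$
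We also use that $\varphi(x)e^{r\|x\|}=O(g(x))$ for every fixed $r$.

A *mixed policy* randomizes at each state among the inputs proposed by finitely many members of $\Pi$. We write $P_\pi$ for its transition kernel and $c_\pi(x)$ for its expected cost at $x$.

**Lemma 2.5 (Average cost and bias).** Let $\pi$ be a mixed policy, and let the dynamics be any $f$ with $\|f\|\le F$. There is an invariant density $\mu_\pi\in\mathcal P$ with $\|P_\pi^t(x,\cdot)-\mu_\pi\|_{TV}\le(1-\alpha)^t$, where $\alpha=\int\varphi/\Lambda$. Moreover, $A(\pi)=\int c_\pi\mu_\pi\le C$, and there is a function $h_\pi$ with
$$A(\pi)+h_\pi=c_\pi+P_\pi h_\pi,\qquad |h_\pi(x)|\le C(1+\|x\|)^q.\tag{2}$$
The map $m\mapsto\mathbb Eh_\pi(m+w)$ is bounded by $C$ and $C$-Lipschitz on $\|m\|\le F$. If primes refer to a second policy and dynamics, then
$$A'-A(\pi)=\int\mu'\,\big[(c'-c_\pi)+(P'-P_\pi)h_\pi\big].\tag{3}$$

## 3 NePE

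Let $\Pi$ be finite, and break all ties by a fixed order on $\Pi$. Let $p$ be the smallest odd integer that is at least $8\log(|\Pi|T^2)$. With constants $C_1,C_2,C_3$ chosen in Appendix A, set
$$\tau=\lceil3L/\alpha\rceil,\qquad\Omega=C_1\sqrt L,\qquad M=\lceil C_2L^{d_x/2+1}\rceil.$$

> **Algorithm 1: NePE.** Start with $\Pi_0=\Pi$. For $\ell=0,1,\dots$, until time $T$:
> 1. Set $n=2^\ell$, $\epsilon=\sqrt{\Gamma^u_n/n}$, $N=\lceil1/\epsilon\rceil$ and $J=\lceil n/N\rceil$. Put $N_0=n$ and $N_1=\dots=N_J=N$.
> 2. Pick policies $\pi_0,\dots,\pi_J$ by (4).
> 3. Perform $p$ rounds. Each round rolls out these policies and estimates $A(\pi)$ for every $\pi\in\Pi_\ell$ by (5)–(6).
> 4. Form $\Pi_{\ell+1}$ from the policies whose median estimate is within $2\delta_\ell$ of the smallest median, where $\delta_\ell=C_3L^{3d_x/4+q/2}\epsilon$.

**Picking the policies** Let $\psi_x$ be the feature map of $\kappa_x$. At each $x$, choose $u_1,\dots,u_n$ successively from $\{\pi(x):\pi\in\Pi_\ell\}$, with $u_i$ maximizing $\|\psi_x(u)\|_{V_{i-1}^{-1}}$. Here $V_i=I+\sum_{l\le i}\psi_x(u_l)\psi_x(u_l)^\top$.

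The mixed policy $\pi_0$ plays a uniformly random $u_i$ with probability $\eta(x)$ and otherwise follows a fixed $\bar\pi\in\Pi_\ell$. We take $\eta=\epsilon$ on $\mathcal B_N$ and $\eta=\sqrt\epsilon$ elsewhere. Define
$$\Sigma_j(x)=I+\sum_{i=0}^jN_i\mathbf 1\{x\in\mathcal B_{N_i}\}\,\mathbb E_{u\sim\pi_i(x)}\psi_x(u)\psi_x(u)^\top,\qquad \sigma_{j,\pi}(x)=\|\psi_x(\pi(x))\|_{\Sigma_j(x)^{-1}}.$$
The other policies are chosen greedily:
$$\pi_j\in\arg\max_{\pi\in\Pi_\ell}\int_{\mathcal B_N}g\,\sigma_{j-1,\pi}^2,\qquad j=1,\dots,J.\tag{4}$$

**Picking the horizon** A round runs each $\pi_j$ for one *block* of $(M+1)N_j(\tau+1)$ steps and records every $(\tau+1)$-th transition. From the starting states of the first $MN_j$ records, Lemma A.1 builds a nearly unbiased estimate $\omega_j$ of $1/\mu_{\pi_j}$ on $\mathcal B_{N_j}$. The remaining $N_j$ records $(x,u,y)$, where $y$ is the next state, form $\mathcal D_j$.

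**Evaluating a policy** For functions $a$ and $\chi$, we estimate $I_\pi(a,\chi)=\int a\,P_\pi\chi$ by
$$\hat I_\pi(a,\chi)=\sum_{j=0}^J\sum_{(x,u,y)\in\mathcal D_j}a(x)\,\omega_j(x)\,\big\langle\psi_x(\pi(x)),\Sigma_J(x)^{-1}\psi_x(u)\big\rangle\,\chi(y).\tag{5}$$
Let $e_\xi(y)=e^{i\xi\cdot y}$ and $\mathcal Q=[-\Omega,\Omega]^{d_x}$. We look for a density that appears invariant under $\pi$. Choose $\hat\mu$ to minimize
$$\Big\|\xi\mapsto\hat I_\pi(\mu,e_\xi)-\int\mu\,e_\xi\Big\|_{L^2(\mathcal Q)}\tag{6}$$
over $\mu\in\mathcal P$, up to error $1/T$, and return $\hat A(\pi)=\int c_\pi\hat\mu$. Finite mixtures with rational parameters attain the same infimum, so this choice can be made measurably.

### 3.1 Theoretical Results

**Theorem 3.1 (Cumulative regret of NePE).** Under Assumptions 2.1–2.3, for finite $\Pi$,
$$R_T\le C(1+\|x_0\|)^q+C(\log T)^{d_x+(q+3)/2}\sqrt{p\,T\,\Gamma^u_{\lceil T/p\rceil}},\qquad p=O(\log(|\Pi|T)).$$
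In case (a) of Lemma 2.4, $C$ does not depend on $|\mathcal U|$.

For an infinite class, we run NePE on a finite subclass.

**Corollary 3.2 (Infinite classes).**

* (i) Let Assumptions 2.1–2.3 hold with $\Pi=\{\pi_\theta:\theta\in[0,1]^P\}$. Suppose that $f^*(x,\pi_\theta(x))$ and $c(x,\pi_\theta(x))$ are Hölder in $\theta$ for the sup norm, with a known fixed exponent and a known constant $Ke^{\|x\|}$. Then $R_T=\tilde O(\sqrt{P\,\Gamma_T^u\,T})$, with logarithmic dependence on $K$.
* (ii) Under the assumptions of Sukhija et al. (2024), every class $\Pi$ admits $R_T=\tilde O(\sqrt{\Gamma^u_T\,\Gamma_T\,T})$. Here $\Gamma_T\ge1$ need only bound the information gain of $k$ on $\mathcal B_{T^2}\times\mathcal U$.

Next, fix $\mathcal U=[0,1]^{d_u}$ with $d_u\ge1$, $x_0=0$, and a ball $\mathcal F$ of positive radius in the Matérn-$\nu$ RKHS. Let
$$R^*(T,P)=\sup_{c,\Pi}\ \inf_{\text{algorithms}}\ \sup_{f^*\in\mathcal F}R_T,$$
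where $\log|\Pi|\le P$ and the cost satisfies Assumption 2.2 with $C_c=1$.

**Theorem 3.3 (Minimax regret for Matérn dynamics).** Let $\nu>0$ and $P_T=T^{d_x/(2\nu+d_x+D)}$. Uniformly over $\log T\le P\le\infty$,
$$R^*(T,P)=\tilde\Theta\left(T\left(\frac{\min\{P,P_T\}}T\right)^{\frac{2\nu+d_x}{2(2\nu+D)}}\right).$$

NePE attains this rate for $P\le P_T$. For larger classes, learning the model is cheaper. There we combine the optimistic rule of NeoRL with local polynomials, adapting ideas of Hu and Simchi-Levi (2026).

**Proof sketch** Theorem 3.1 has three steps. First, the design (4) covers all surviving policies with blocks of length at least $1/\epsilon$, so switching costs $O(\epsilon)$ per step. Second, these blocks are too short to estimate their state densities to accuracy $\epsilon$. We therefore construct reciprocal estimates whose bias is negligible and whose errors average out across blocks. Third, densities in $\mathcal P$ have summable expansions in a fixed family of functions, and their Fourier transforms decay rapidly. This makes (5) accurate uniformly over $\mathcal P$, and (2) turns approximate invariance into an accurate average cost.

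### 3.2 Practical Considerations

NePE enumerates the policy class, and we make no claim of computational efficiency. Restarting it with doubled horizons removes the need to know $T$, since $\mathbb E(1+\|x_t\|)^q\le C$ for $t\ge1$. As in NeoRL, the constants can be exponential in $F^2$ and $d_x$.

The gain $\Gamma_T^u$ in Lemma 2.4(b) belongs to an exponentiated kernel. For some kernels it can exceed $\Gamma_T$, and the bound of NeoRL may then be smaller. For jointly RBF dynamics both bounds are $\tilde O(\sqrt T)$.

## 4 Related Work

**Nonlinear control with learned models** Kakade et al. (2020) study episodic control with RKHS dynamics, and Sukhija et al. (2024) remove the resets. Sukhija et al. (2025) give a more scalable method with regret $O(\Gamma_T^{3/2}\sqrt T)$. Flynn et al. (2026) prove Bayesian episodic bounds on unbounded state spaces. Muehlebach et al. (2025) bound nonepisodic regret through packing numbers of a model class, under persistent excitation. All these bounds depend on the complexity of the dynamics in the state.

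**Rates for kernel RL** Hu and Simchi-Levi (2026) determine the episodic minimax regret against all policies for Sobolev transition densities. Our large-class exponent equals their exponent $e_B$. That part of our proof shares their use of local polynomials, bounded state densities and a Sobolev norm split across cells. Our small-class rates lie below that exponent.

**Competing with a policy class** Policy elimination with a covering design is due to Dudík et al. (2011), and sparse designs to Agarwal et al. (2014), both for contextual bandits. Camilleri et al. (2021) combine kernel importance weights with robust means. In switching control, Li et al. (2023) allow destabilizing controllers and obtain $T^{2/3}$ regret, with at least polynomial dependence on the number of controllers.

The closest precedent for our estimator is Huang et al. (2023), who estimate occupancies in low-rank MDPs with known density features. They prove sample complexity bounds with resets and finitely many actions. We obtain square-root regret without resets and allow continuous inputs.

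**Estimation tools** Ren et al. (2022) use Gaussian noise to factorize transitions. Liu et al. (2018) evaluate policies through the invariance equation. Pooling samples as in (5) is a form of multiple importance sampling (Veach and Guibas, 1995). Lemma A.1 combines a tilted version of the sinc estimator for Gaussian mixtures (see Kim, 2014) with the series behind geometric resampling (Neu and Bartók, 2016).

## 5 Conclusion

Under additive Gaussian noise, an agent can compete with a policy class on one trajectory without learning how the dynamics depend on the state. Its regret is controlled by the size of the class and by regularity in the input. The resulting rates are optimal up to logarithms for Matérn dynamics. Efficient implementations, unbounded dynamics and other noise laws are not addressed here.

# Appendices

## A Bounding the evaluation error with the input information gain

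**Lemma A.1 (Reciprocal densities).** For sufficiently large $C_1$ and $C_2$, the following holds. Given $MN$ i.i.d. samples from an unknown $\mu\in\mathcal P$, with $1\le N\le T$, one can construct $\omega$ that vanishes outside $\mathcal B_N$ and satisfies, for $x\in\mathcal B_N$,
$$|\mathbb E[\omega(x)\mu(x)]-1|\le T^{-2},\qquad \operatorname{Var}(\omega(x)\mu(x))\le\frac{\Lambda(x)}{N\varphi(x)}\le C.$$

*Proof.* We first estimate $\mu(x)$. Let $S(v)=\prod_i\sin(\Omega v_i)/(\pi v_i)$, whose Fourier transform is $\mathbf 1_{\mathcal Q}$. Then $\|S\|_2^2\le\Omega^{d_x}$ and $\|S*\varphi-\varphi\|_\infty\le Ce^{-\Omega^2/2}$. For a sample $y$, put
$$Y=e^{x\cdot(y-x)/2}S(y-x).$$
Completing squares gives
$$e^{x\cdot(y-x)/2}\varphi(y-m)=e^{x\cdot m/2-3\|x\|^2/8}\,\varphi(y-m-x/2),$$
$$e^{x\cdot(y-x)}\varphi(y-m)\le e^{\|m\|^2/2}\varphi(x-m).$$
In the first line, the prefactor on the right is at most $e^{F^2/6}$, and both sides equal $\varphi(x-m)$ at $y=x$. Integrate the two lines against $S(y-x)$ and $S(y-x)^2$ respectively, and average over $m$. This gives
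$$|\mathbb EY-\mu(x)|\le Ce^{-\Omega^2/2},\qquad\mathbb EY^2\le C\Omega^{d_x}\mu(x).$$
By (1), $\mu(x)\ge1/(CT)$. For large $C_1$, we therefore have $\mathbb EY=(1+\iota)\mu(x)$ with $|\iota|\le T^{-2}/4$.

We now invert this estimate, omitting the argument $x$. Set $\zeta=2\Lambda\varphi$ and $\rho=\mathbb EY/\zeta\in[1/(4\Lambda^2),1]$. Split the samples into $r=\lceil12\Lambda^2L\rceil$ groups of size $\lfloor MN/r\rfloor$. For large $C_2$, (1) gives $MN\ge r$, so this size is at least $MN/(2r)$.

The group averages $\hat\rho_1,\dots,\hat\rho_r$ of $Y/\zeta$ are independent with mean $\rho$. Their variance $v$ satisfies
$$\frac v\rho\le\frac{C\Omega^{d_x}r}{\zeta MN}\le\frac{C\Omega^{d_x}L}M\cdot\frac\Lambda{N\varphi}\le\min\Big\{\frac12,\frac\Lambda{8N\varphi}\Big\},$$
again by (1) and for large $C_2$.

Define $Z_0=0$, $Z_i=1+(1-\hat\rho_i)Z_{i-1}$ and $\omega=Z_r/\zeta$. Then $\mathbb EZ_i=(1-(1-\rho)^i)/\rho$ and $(1-\rho)^r\le T^{-3}$. Since $\omega\mu=\rho Z_r/(1+\iota)$, the bias bound follows. By independence,
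$$\operatorname{Var}Z_i=((1-\rho)^2+v)\operatorname{Var}Z_{i-1}+v(\mathbb EZ_{i-1})^2\le(1-\rho/2)\operatorname{Var}Z_{i-1}+v/\rho^2.$$
Hence $\operatorname{Var}Z_r\le2v/\rho^3$ and $\operatorname{Var}(\omega\mu)\le8v/\rho$. ∎

For the rest of this appendix, fix a phase with $n\le T$ and a policy $\pi\in\Pi_\ell$. Write $\sigma=\sigma_{J,\pi}$. Note that
$$n^{-1/2}\le\epsilon\le1,\qquad N\le\min\{n,2/\epsilon\},\qquad n\le JN\le2n.$$

**Lemma A.2 (Coverage).** We have $\int_{\mathcal B_n}g\sigma^2\le C\epsilon^2$ and $A(\pi_0)\le A(\bar\pi)+C\epsilon$.

*Proof.* The $u_i$ are chosen greedily, and $t\le2\log(1+t)$ on $[0,1]$. Thus, for every $\pi'\in\Pi_\ell$,
$$\|\psi_x(\pi'(x))\|^2_{V_n^{-1}}\le\frac1n\sum_{i=1}^n\|\psi_x(u_i)\|^2_{V_{i-1}^{-1}}\le\frac2n\log\det V_n\le2\epsilon^2.$$
On $\mathcal B_n$ we have $\Sigma_0\succeq\eta V_n$, so $\sigma_{j,\pi'}^2\le2\epsilon^2/\eta$ for all $j$. By (1),
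$$\int_{\mathcal B_n\setminus\mathcal B_N}g\sigma^2\le C\epsilon^{3/2}N^{-1/2}\le C\epsilon^2.$$

For $x\in\mathcal B_N$, put $t_j=N\sigma^2_{j-1,\pi_j}(x)$. Then $t_j\le4$, so $t_j\le3\log(1+t_j)$. Removing the contribution of $\pi_0$ from $\Sigma_{j-1}$ can only increase $t_j$. Therefore
$$\sum_{j=1}^Jt_j\le3\log\det\Big(I+N\sum_{j=1}^J\psi_x(\pi_j(x))\psi_x(\pi_j(x))^\top\Big)\le3\Gamma^u_{JN}\le6\Gamma_n^u.$$
By (4) and monotonicity in $j$, we get $JN\int_{\mathcal B_N}g\sigma^2\le\int_{\mathcal B_N}g\sum_jt_j\le C\Gamma^u_n$. This proves the first claim.

For the second, (3) gives $A(\pi_0)-A(\bar\pi)\le C\int g\eta\le C(\epsilon+\sqrt{\epsilon/N})\le C\epsilon$. ∎

Call a round *ideal* if its records are independent and each record of block $j$ has the stationary law of a transition under $\pi_j$.

**Lemma A.3 (One-step error).** In an ideal round, if $|a(x)|\le\varphi(x)e^{2F\|x\|_1}$ and $|\chi|\le1$, then
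$$\mathbb E|\hat I_\pi(a,\chi)-I_\pi(a,\chi)|^2\le CL^{d_x/2}\epsilon^2.$$

*Proof.* We may take $\chi$ real. Write $\hat I=\hat I_\pi(a,\chi)$ and $\mu_j=\mu_{\pi_j}$. Set $v(x)=\Sigma_J(x)^{-1}\psi_x(\pi(x))$ and $W(x,u)=\langle v(x),\psi_x(u)\rangle$. Let $\theta_x$ be the RKHS function $u\mapsto\mathbb E\chi(f^*(x,u)+w)$. Define
$$m_j(x)=\mathbf 1_{\mathcal B_{N_j}}(x)\,\mathbb E_{u\sim\pi_j(x)}[W\theta_x(u)],\qquad s_j(x)^2=\mathbf 1_{\mathcal B_{N_j}}(x)\,\mathbb E_{u\sim\pi_j(x)}W^2.$$
Then $|m_j|\le s_j$. The definition of $\Sigma_J$ gives
$$\|v\|^2+\sum_jN_js_j^2=\sigma^2\le1,\qquad\sum_jN_jm_j=\theta_x(\pi(x))-\langle v,\theta_x\rangle.\tag{7}$$
Given all the weights $\omega=(\omega_j)_j$, the conditional mean is
$$\mathbb E[\hat I\mid\omega]=\sum_jN_j\int a\,\omega_j\mu_j\,m_j.$$

*Bias.* By Lemma A.1, replacing each $\mathbb E[\omega_j\mu_j]$ by $1$ changes $\mathbb E\hat I$ by at most
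$$T^{-2}\int|a|\sum_jN_js_j\le T^{-2}\sqrt{3n}\int|a|\le C/T.$$
Outside $\mathcal B_n$ all $m_j$ vanish, and this region contributes at most $\int_{\mathcal B_n^c}|a|\le C\epsilon$ to $I_\pi(a,\chi)$. By (7), Assumption 2.3 and Lemma A.2, the remaining bias is at most
$$\int_{\mathcal B_n}|a|\,|\langle v,\theta_x\rangle|\le C\int_{\mathcal B_n}g\sigma b\le CB\epsilon.$$
For the kernel $\mathbf 1\{u=u'\}$, the operator $\Sigma_J$ is diagonal. Then $v$ has one nonzero coordinate and $|\langle v,\theta_x\rangle|\le\sigma$, so $b$ can be replaced by $1$. This is the only use of $b$.

*Variance given the weights.* Lemma A.1 and (1) give $\mathbb E[\omega_j^2]\mu_j\le C\Lambda/\varphi$. Also $a^2\Lambda/\varphi\le Cg$. By independence of the records and (7),
$$\mathbb E\operatorname{Var}(\hat I\mid\omega)\le\sum_jN_j\int a^2\,\mathbb E[\omega_j^2]\,\mu_j\,s_j^2\le C\int_{\mathcal B_n}g\sigma^2\le C\epsilon^2.$$

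*Variance from the weights.* The $\omega_j$ are independent. Cauchy–Schwarz on $\mathcal B_n$ and Lemma A.1 give
$$\operatorname{Var}\mathbb E[\hat I\mid\omega]\le\operatorname{vol}(\mathcal B_n)\sum_jN_j^2\int a^2s_j^2\frac\Lambda{N_j\varphi}\le CL^{d_x/2}\int_{\mathcal B_n}g\sigma^2\le CL^{d_x/2}\epsilon^2.$$
Adding the squared bias and the two variances finishes the proof. ∎

**Lemma A.4 (Average cost error).** For sufficiently large $C_3$, an ideal round satisfies $\mathbb P(|\hat A(\pi)-A(\pi)|>\delta_\ell)\le1/4$.

*Proof.* For a multi-index $\beta$, let $a_\beta(x)=\varphi(x)(2Fx)^\beta/\beta!$. Each $a_\beta$ satisfies the hypothesis of Lemma A.3. Since
$$\varphi(x-m)=e^{-\|m\|^2/2}\sum_\beta(m/2F)^\beta a_\beta(x),$$
every $\mu\in\mathcal P$ is a combination of the $a_\beta$ with coefficients bounded by $2^{-|\beta|}$. Hence, simultaneously for all $\mu\in\mathcal P$,
$$\|(\hat I_\pi-I_\pi)(\mu,e_\xi)\|_{L^2(\mathcal Q)}\le\Delta:=\sum_\beta2^{-|\beta|}\|(\hat I_\pi-I_\pi)(a_\beta,e_\xi)\|_{L^2(\mathcal Q)}.$$
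Lemma A.3 and $\operatorname{vol}(\mathcal Q)\le CL^{d_x/2}$ give $\mathbb E\Delta\le CL^{d_x/2}\epsilon$.

The function $\xi\mapsto I_\pi(\mu,e_\xi)$ is the characteristic function of $\mu P_\pi\in\mathcal P$. The objective (6) is therefore at most $\Delta$ at $\mu_\pi$. It follows that the Fourier transform of $\hat\mu-\hat\mu P_\pi$ has $L^2(\mathcal Q)$ norm at most $2\Delta+1/T$. Outside $\mathcal Q$, its modulus is at most $2e^{-\|\xi\|^2/2}$. Plancherel's theorem gives
$$\|\hat\mu-\hat\mu P_\pi\|_2\le C(\Delta+1/T).$$

Integrating (2) against $\hat\mu$ yields
$$\hat A(\pi)-A(\pi)=\int h_\pi\,(\hat\mu-\hat\mu P_\pi).$$
Outside $\mathcal B_{T^2}$, the integrand is bounded in modulus by $Cg$ and contributes at most $C/T$. On $\mathcal B_{T^2}$, the $L^2$ norm of $h_\pi$ is at most $CL^{d_x/4+q/2}$. Thus $\mathbb E|\hat A(\pi)-A(\pi)|\le CL^{3d_x/4+q/2}\epsilon$, and Markov's inequality applies. ∎

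## B Proofs

### B.1 Proofs of Lemmas 2.4 and 2.5

*Proof of Lemma 2.4.* Write $G_\chi(m)=\mathbb E\chi(m+w)$.

(a) Take $\kappa_x(u,u')=\mathbf 1\{u=u'\}$ and $b=\sqrt{|\mathcal U|}$.

(b) Put $m_i=f^*(x,u_i)$. We have $\int\varphi(y-m)\varphi(y-m')/\varphi(y)\,dy=e^{m\cdot m'}$. For real $\lambda_i$, Cauchy–Schwarz therefore gives
$$\Big(\sum_i\lambda_iG_\chi(m_i)\Big)^2\le\sum_{i,j}\lambda_i\lambda_je^{m_i\cdot m_j}\le\sum_{i,j}\lambda_i\lambda_je^{B_0^2k_x(u_i,u_j)}.$$
The last step uses $0\preceq[m_i\cdot m_j]\preceq B_0^2[k_x(u_i,u_j)]$ and the Schur product theorem. The displayed inequality is the criterion for norm at most one in the RKHS of $e^{B_0^2k_x}$. So we can take $b=e^{B_0^2k_{\max}/2}$.

(c) Apply (b), with $k_x=1+u\cdot u'$ in the affine case. In both cases $\kappa$ is an entire function of $(u,u')$. Its Taylor polynomial of degree $O(\log n)$ approximates it within $n^{-2}$ on $\mathcal U^2$. Every Gram matrix is thus within $1/n$, in operator norm, of a matrix of rank $O(\log^{d_u}n)$. Its eigenvalues are at most $n$, which gives the bound.

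(d) The RKHS is $H^s(\mathbb R^D)$ with $s=\nu+D/2$, up to equivalence of norms. Plancherel's theorem gives $\int\|f^*(x,\cdot)\|^2_{H^s(\mathbb R^{d_u})}dx\le C$.

We use the Moser estimate (Taylor, 2011, Chapter 13, §10). For smooth $G$ and vector-valued $v\in H^s\cap L^\infty$, it states that
$$\|G(v)-G(0)\|_{H^s}\le C'(1+\|v\|_{H^s}),$$
where $C'$ depends on $s$, the dimensions, $\|v\|_\infty$ and bounds on finitely many derivatives of $G$. The derivatives of $G_\chi$ are bounded uniformly over $|\chi|\le1$, and constants on $\mathcal U$ extend to $H^s$ functions.

We may therefore take $b(x)=C(1+\|f^*(x,\cdot)\|_{H^s})$, with $\kappa$ the Matérn kernel of smoothness $s-d_u/2$ on $\mathbb R^{d_u}$. Its information gain on a bounded set is $\tilde O(n^{d_u/(2s)})$ (Vakili et al., 2021). ∎

*Proof of Lemma 2.5.* Every transition density dominates $\varphi/\Lambda$, so $P_\pi$ contracts total variation by the factor $1-\alpha$. This gives the invariant law and the mixing bound. The invariant law lies in $\mathcal P$ because every one-step law does.

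Since $0\le P_\pi c_\pi\le C$, we have $|P_\pi^tc_\pi-\int c_\pi\mu_\pi|\le C(1-\alpha)^{t-1}$ for $t\ge1$. This identifies $A(\pi)$ and shows that $h_\pi=\sum_{t\ge0}(P_\pi^tc_\pi-A(\pi))$ satisfies (2). The bounds on $\mathbb Eh_\pi(m+w)$ follow from (2) and $\nabla_m\mathbb Eh_\pi(m+w)=\mathbb E[w\,h_\pi(m+w)]$. Integrating (2) against $\mu'=\mu'P'$ gives (3). ∎

### B.2 Proof of Theorem 3.1

The schedule of phases and blocks is deterministic. A completed phase takes at least $2pn$ steps. Hence every phase that begins has $n\le\lceil T/p\rceil$, and there are at most $CL$ phases.

Each record follows $\tau$ unrecorded steps of the current policy. Given the earlier records, its law is within $T^{-3}$ in total variation of the stationary law. The algorithm selects policies using only the records. Their joint law is therefore within $T^{-2}$ of that in an experiment where every round is ideal.

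In that experiment, Lemma A.4 and Hoeffding's inequality show that a given median errs by more than $\delta_\ell$ with probability at most $e^{-p/8}\le1/(|\Pi|T^2)$. So, in the real experiment, all medians are accurate with probability at least $1-C/T$.

On this event an optimal policy is never eliminated. For $\ell\ge1$, every member of $\Pi_\ell$ then has gap at most $4\delta_{\ell-1}\le4\sqrt2\,\delta_\ell$. In phase $0$ we have $\epsilon=1$, and all gaps are at most $C$. By Lemma A.2, every policy run in phase $\ell$ has gap at most $C\delta_\ell$. Off this event, the gaps contribute at most $C$ to the expected regret.

By (2), a block that runs $\pi$ from time $t_0$ to $t_1$ has expected cost
$$\mathbb E\big[(t_1-t_0)A(\pi)+h_\pi(x_{t_0})-h_\pi(x_{t_1})\big].$$
Each boundary term has expectation at most $C$ in modulus, except for the term at time $0$.

Let $T_\ell$ be the time spent in phase $\ell$. A complete block has at least $1/\epsilon$ steps, so the phase contains at most $\epsilon T_\ell+1$ blocks. Consequently,
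$$R_T\le C(1+\|x_0\|)^q+C\sum_\ell(\delta_\ell T_\ell+1).$$
Finally, $T_\ell\le3pn(M+1)(\tau+1)\le CL^{d_x/2+2}pn$, which gives
$$\delta_\ell T_\ell\le CL^{d_x+q/2+1}\sqrt{p\,\Gamma^u_{\lceil T/p\rceil}\,T_\ell}.$$
The theorem follows from $\sum_\ell\sqrt{T_\ell}\le C\sqrt{LT}$. Independence of $|\mathcal U|$ in case (a) was shown in the proof of Lemma A.3. ∎

### B.3 Proof of Corollary 3.2

(i) By (3), a grid in $\theta$ with spacing polynomially small in $(K+1)T$ contains a $C/T$-optimal policy. Its log-cardinality is $O(P\log((K+1)T))$. Apply Theorem 3.1 to the grid.

(ii) Let $\phi$ be the feature map of $k$. Choose $T$ points $z_i\in\mathcal B_{T^2}\times\mathcal U$ successively, each with at least half of the largest posterior variance. Put $V=I+\sum_i\phi(z_i)\phi(z_i)^\top$. As in Lemma A.2, $\|\phi(z)\|^2_{V^{-1}}\le C\Gamma_T/T$ throughout this set.

Since $\log\det V\le C\Gamma_T$, the eigenvectors with eigenvalue above $2$ span a space $E$ of dimension at most $C\Gamma_T$. For $f\perp E$,
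$$|f(z)|\le\|f\|_V\|\phi(z)\|_{V^{-1}}\le C\|f\|_k\sqrt{\Gamma_T/T}.$$
A $1/T$-net of the norm ball in $E^{d_x}$ has log-cardinality $O(\Gamma_TL)$. By the last display, it contains a model within $C\sqrt{\Gamma_T/T}$ of $f^*$ on $\mathcal B_{T^2}\times\mathcal U$. By (1) and (3), the average cost of every policy under this model is within $C\sqrt{\Gamma_T/T}$ of its true value.

Choose one $1/T$-optimal policy for each model in the net, and apply Theorem 3.1 to these policies. ∎

### B.4 Proof of Theorem 3.3

Put $s=\nu+D/2$ and $\nu'=\nu+d_x/2$, so that $2s=2\nu'+d_u$. The claimed rate is $T(\min\{P,P_T\}/T)^{\nu'/(2s)}$. For $P\le P_T$, the upper bound follows from Theorem 3.1 and Lemma 2.4(d).

**Upper bound for arbitrary classes.** Set $\lambda=T^{-1/(2\nu'+D)}$. Cover $\mathcal B_{T^2}\times\mathcal U$ by $m=\tilde O(\lambda^{-D})$ disjoint cubes $Q$ of side $\lambda$. Let $\phi_Q$ list the monomials of degree less than $s$ in coordinates rescaled to the unit cube, normalized so that $\|\phi_Q\|\le1$.

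The Bramble–Hilbert lemma (Dupont and Scott, 1980), with Sobolev embedding and scaling, gives for each $\Delta\in H^s$ a vector $\theta_Q$ such that
$$r_Q:=\sup_Q|\Delta-\theta_Q^\top\phi_Q|\le C\lambda^\nu|\Delta|_{H^s(Q)}.$$
If $\Delta$ is a coordinate of a difference of members of $\mathcal F$, then $\sum_Qr_Q^2\le C\lambda^{2\nu}$. Also $\|\theta_Q\|\le C$, because the polynomial is bounded on $Q$.

Write $z_i=(x_i,u_i)$, and let $V_Q=I+\sum\phi_Q(z_i)\phi_Q(z_i)^\top$, where sums run over past visits to $Q$. Let $\mathcal M$ consist of the $f\in\mathcal F$ such that
$$\Big\|\sum\phi_Q(z_i)\,(x_{i+1,j}-f_j(z_i))\Big\|_{V_Q^{-1}}<C\sqrt L\qquad\text{for all }Q,j.$$
For $f^*$ and fixed $Q,j$, with probability at least $1-\delta$ the squared norm is at most $\log\det V_Q+2\log(1/\delta)$ at all times (Abbasi-Yadkori et al., 2011, Theorem 1). Hence $f^*\in\mathcal M$ throughout, on an event $\mathcal E$ of probability at least $1-1/T$.

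At the start of an episode, choose a pair in $\Pi\times\mathcal M$ whose average cost is within $1/T$ of the infimum. Use $\mathcal F$ in place of $\mathcal M$ if the latter is empty. A countable dense set of models suffices, by (3) and the strict inequalities. End the episode when some $\det V_Q$ has doubled. There are $\tilde O(m)$ episodes.

Let $f_t$ be the model in use at time $t$. Apply (2) to the chosen pairs and telescope within episodes. Optimism, the Lipschitz bound in Lemma 2.5, and $\mathbb E\max_{t\le T}(1+\|x_t\|)^q=\tilde O(1)$ give
$$R_T\le\tilde O(m)+C\,\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_t\|f_t(z_t)-f^*(z_t)\|\Big].$$
Discard the first step of each episode and the steps outside the cubes. Their expected contribution is $\tilde O(m)$.

For a remaining step with $z_t\in Q$, let $\Delta$ be a fixed coordinate of $f_t-f^*$ and put $r_t=r_Q$. Let $n_Q$ be the total number of visits to $Q$. Take $V_Q$ at the start of the episode, and set $v_t=\|\phi_Q(z_t)\|_{V_Q^{-1}}$.

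On $\mathcal E$, subtract the constraints for $f_t$ and $f^*$. The approximation errors at past visits form a vector of norm at most $\sqrt{n_Q}\,r_t$, so $\|\theta_Q\|_{V_Q}\le C\sqrt L+\sqrt{n_Q}\,r_t$. Thus
$$|\Delta(z_t)|\le(C\sqrt L+\sqrt{n_Q}\,r_t)\,v_t+r_t.$$
The doubling rule and the determinant argument of Lemma A.2 give $\sum_{t:z_t\in Q}v_t^2\le CL$. By Cauchy–Schwarz,
$$\sum_t|\Delta(z_t)|\le CL\sqrt{mT}+C\sqrt{LT}\Big(\sum_tr_t^2\Big)^{1/2}.$$
At the remaining steps $f_t=f_{t-1}$, which is fixed before $w_{t-1}$ is drawn. The conditional probability that $x_t$ lies in the state projection of a given cube is at most $\lambda^{d_x}$. Hence $\mathbb E\sum_tr_t^2\le CT\lambda^{d_x+2\nu}$. We conclude that
$$R_T=\tilde O\big(m+\sqrt{mT}+T\lambda^{\nu'}\big)=\tilde O\big(T^{1-\nu'/(2\nu'+D)}\big),$$
which is the claimed rate for $P\ge P_T$.

**Lower bound.** For a small constant $c_0\le1$, set
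$$r=\big\lfloor\min\{P/L,P_T\}^{1/d_x}\big\rfloor,\quad m=r^{d_x},\quad k=\big\lceil(T/m)^{1/(2s)}\big\rceil,\quad K=k^{d_u},\quad\epsilon=c_0k^{-\nu'}.$$
Since $m\le P_T$, we have $r\le k$ and $K\to\infty$. Also $K\le T$ for large $T$.

Divide $[0,1]^{d_x}$ into $m$ equal cubes and $\mathcal U$ into $K$ equal cubes. Fix a smooth function $0\le\zeta\le1$, compactly supported in $(0,1)^D$ and equal to $1$ on $[1/4,3/4]^D$. Let $\zeta_{i,a}$ be its rescaled copy on the product of state cube $i$ and input cube $a$. For $\mathbf a\in[K]^m$, let $f_{\mathbf a}$ have first coordinate $\epsilon\sum_i\zeta_{i,a_i}$ and all other coordinates zero.

The support has volume at most $1/K$, and $r\le k$. So $\|f_{\mathbf a}\|_{H^j}\le C\epsilon k^jK^{-1/2}$ for integers $j\le\lceil s\rceil$. Interpolation gives $\|f_{\mathbf a}\|_{H^s}\le Cc_0$, and hence $f_{\mathbf a}\in\mathcal F$ for small $c_0$.

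Let $\pi_{\mathbf a}$ be a continuous policy that plays the center of input cube $a_i$ on the concentric half-size copy of state cube $i$. These policies form a class with $\log|\Pi|\le m\log K\le P$.

Take the cost $\Phi(-x^{(1)})$, where $\Phi$ is the Gaussian distribution function and $x^{(1)}$ is the first coordinate of the state. If the first coordinate of $f(z_t)$ is $v\in[0,1]$, the expected next cost is $\Phi(-v/\sqrt2)\in[\frac12-v,\frac12-\frac v5]$. The half-size cubes have total volume $2^{-d_x}$, and the transition densities are bounded below on them. Thus, under $f_{\mathbf a}$, we have $A(\pi_{\mathbf a})\le\frac12-c_1\epsilon$, where $c_1>0$ depends only on $d_x$.

Let $N_{i,a}$ count the visits to the open product cell $(i,a)$. Then
$$R_T\ge\epsilon\Big(c_1T-\sum_i\mathbb E_{\mathbf a}N_{i,a_i}\Big).\tag{8}$$
Put $n=T/m$. At each step, a given open state cube is visited with conditional probability at most $1/m$. So, under any dynamics, $\mathbb E\sum_aN_{i,a}\le n$ and $\mathbb EN_{i,a}^2\le2n^2$.

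Fix $i$ and the other entries of $\mathbf a$. Let $\mathbb P_a$ be the law of the trajectory when $a_i=a$, and let $\mathbb P_0$ be its law when the $i$-th bump is removed. The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le\epsilon^2\mathbb E_0N_{i,a}/2$. Cauchy–Schwarz and $\int(\sqrt{d\mathbb P_a}-\sqrt{d\mathbb P_0})^2\le\mathrm{KL}$ yield
$$\mathbb E_aN_{i,a}-\mathbb E_0N_{i,a}\le\sqrt{2(\mathbb E_aN_{i,a}^2+\mathbb E_0N_{i,a}^2)\,\mathrm{KL}}\le2n\epsilon\sqrt{\mathbb E_0N_{i,a}}.$$
Since $\epsilon^2n/K\le c_0^2$, the average of $\mathbb E_aN_{i,a}$ over $a$ is at most $n(1/K+2c_0)$.

For small $c_0$ and large $T$, averaging (8) over $\mathbf a$ shows that some $f_{\mathbf a}$ forces
$$R_T\ge c_1\epsilon T/2=\Omega\big(T(m/T)^{\nu'/(2s)}\big).$$
The inequality $m\ge2^{-d_x}\min\{P/L,P_T\}$ completes the proof. ∎
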